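# Multiplayer flows with a single destination

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Multiplayer Multicommodity Flow Problem (MMFP) of Bernáth et al., players subcontract traffic to each other, and each contract multiplies the traffic by a factor of at least 1. We ask how hard it is to find an equilibrium of a safe instance when all demands and contracts end at the same node. If all multipliers equal 1, we find an exact equilibrium in polynomial time. If $k$ of them exceed 1, time $L^{O(\log^2(k+2))}$ suffices, where $L$ is the input size.

For every fixed rational $d>1$, the case of two players, one normal demand and multipliers in $\{1,d\}$ is as hard as the whole single-destination problem. It has no algorithm running in time $L^{o(\log L)}$, unless Unique End of Potential Line instances with $n$-bit potentials and size polynomial in $n$ can be solved in time $2^{o(n)}$.

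**Keywords** network flows · equilibria · Tarski fixed points

## 1 Introduction

Bernáth et al. [3] introduced MMFP as a model of network operators who hire each other to carry traffic. They proved that an equilibrium exists in every *safe* instance, that is, whenever each player could honour all her contracts at full capacity. Their proof gives no algorithm. Király and Pap [12] later showed that the search problem is PPAD-complete, and that it is tractable when the strong components of the contract digraph are simple cycles.

Here we allow arbitrary contract digraphs, but assume that all traffic is headed for one node, as with transit towards a fixed address. Each player then solves an ordinary minimum cost flow problem. Is it easy to solve these problems simultaneously?

The answer is decided by the flow multipliers, which were included in [3] to account for conversion overhead. With unit multipliers the problem is polynomial. With arbitrary multipliers it is quasi-polynomial. Under the hypothesis in the abstract, quasi-polynomial time is necessary as soon as one value $d>1$ is permitted besides 1, however close to 1 it is.

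The closest earlier results concern abstract fixed point problems. Chen, Gao, Li and Yannakakis [6] find Tarski fixed points in quasi-polynomial time. Batziou, Fearnley, Hollender and Savani [1], building on the query lower bound of [5], prove conditional quasi-polynomial lower bounds when the monotone function is given by a Boolean circuit. We obtain the same lower bounds for a special case whose input is just a network with linear costs.

On the tractable side, Fan and Kim [9] solve the ARRIVAL problem in polynomial time. Chen and Daskalakis [4] approximate fixed points of $\ell_1$-nonexpansive maps in polynomial time in a real arithmetic model. Our algorithm for unit multipliers borrows the reweighting scheme of [4] and drives it with an augmenting path routine. It is exact and runs in the bit model.

Section 2 describes equilibria by node potentials, and Section 3 gives the algorithms, including a pseudo-polynomial one for small costs. In Section 4 we show that the problem is equivalent to solving monotone piecewise linear systems, and we derive the lower bounds.

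### 1.1 Definitions and notation

Player $i\in I$ owns a digraph $(V,A^i)$ with capacities $u_a$ and non-negative costs, and has some fixed *normal demands*. A subset $B$ of the arcs is *contractual*. If the owner of $a=vw\in B$ sends $z_a$ units on it, then another player $i_a$ receives a *contractual demand* of $d_az_a$ units from $v$ to $w$, where $d_a\ge1$. The owner pays a non-negative price per unit. We write $c_a$ for the cost of an arc including this price.

A solution is an *equilibrium* if every player routes her normal and contractual demands by a minimum cost multicommodity flow. An instance is *safe* if every player can route her demands, possibly using contractual arcs, when each contractual demand has its largest value $d_au_a$.

All data are rational and written in binary, and $L$ is the size of the instance. Let $B^>=\{a\in B:d_a>1\}$ and $k=|B^>|$. We write $[x]=\min(\max(x,0),1)$.

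### 1.2 Single-destination instances

An instance has a *single destination* if all normal demands and all contractual arcs end at one node $t$. As costs are non-negative, we may delete loops and arcs leaving $t$.

Take disjoint copies of the players' networks and identify the copies of $t$. This gives a digraph $D=(W\cup\{t\},A)$ with $W=I\times(V\setminus\{t\})$. Let $n=|W|$, and let $b_w$ be the normal demand starting at $w$. The demand created by a contractual arc $a=vt$ starts at $r(a)=(i_a,v)$. Writing $A^+(X)$ and $A^-(X)$ for the arcs leaving and entering $X$, define the *excess*

$$e_w(z)=b_w+\sum_{a\in B:\,r(a)=w}d_az_a+z(A^-(w))-z(A^+(w))\qquad(w\in W).\tag{1}$$

A flow into $t$ splits into commodities by path decomposition, and its cycles contain no contractual arcs. Finding an equilibrium therefore amounts to finding $0\le z\le u$ with $e(z)=0$ whose residual digraph has no negative cycle. Safety implies

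$$b(X)+\sum_{a\in B:\,r(a)\in X}d_au_a\le u(A^+(X))\qquad\text{for all }X\subseteq W.\tag{2}$$

From now on, all MMFP instances are safe and have a single destination.

## 2 Formulation by potentials

### 2.1 Linear circuits

A *linear circuit* is built from real inputs, rational constants, addition, $\min$, $\max$, and multiplication by rational constants. It is *monotone* if it multiplies only by positive constants. A *monotone system* of dimension $k$ consists of a rational box $Q\subset\mathbb R^k$ and a monotone circuit $F:\mathbb R^k\to\mathbb R^k$. A *solution* is a point $x$ that equals the projection of $F(x)$ onto $Q$.

The following rounding argument is standard, see e.g. [8].

**Lemma 1** *There is a polynomial $q$ with the following property. Let a linear circuit $H$ and a rational box $Q$ have total size $s$. Given a rational $x\in Q$ with $\|H(x)\|_\infty\le2^{-q(s)}$, we can compute a zero of $H$ in $Q$ in polynomial time.*

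*Proof* Require each $\min$ and $\max$ gate to select the argument that it selects at $x$. This defines a polytope in $Q$ that contains $x$ and on which $H$ is affine. Minimizing $\|H\|_\infty$ over it is a linear program of size polynomial in $s$, independently of $x$. For a suitable $q$, its optimum is either 0 or greater than $2^{-q(s)}$. □

The next lemma is a real analogue of Berkowitz's elimination of negations from slice functions [2].

**Lemma 2** *(a) Suppose that a linear circuit $g$ applies negative factors only to gates that depend on no input other than $x_i$. In polynomial time we can find $M>0$ and a monotone circuit for $Mx_i+g$. Any larger $M$ also works.*

*(b) Suppose that $G_i$ is such a circuit for each $i=1,\dots,k$, and let $Q$ be a rational box. In polynomial time we can construct a monotone system on $Q$ whose solutions satisfy the following: $G_i(x)>0$ only if $x_i$ is at its upper bound, and $G_i(x)<0$ only if $x_i$ is at its lower bound.*

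*Proof* For each gate $g$ we construct $M_g\ge0$ and a monotone gate for $M_gx_i+g$. If $g$ depends only on $x_i$, we also construct $M_gx_i-g$. Take $M_g=1$ for the input $x_i$, and $M_g=0$ for other inputs and constants. We can always increase $M_g$ by adding a positive multiple of $x_i$.

Sums and positive factors are immediate, and negation exchanges the two constructed gates. For a maximum, equalize the two coefficients and use

$$Mx_i+\max(g,h)=\max(Mx_i+g,\,Mx_i+h),$$
$$Mx_i-\max(g,h)=\min(Mx_i-g,\,Mx_i-h).$$

A minimum is symmetric. The coefficients have polynomial size, which proves (a). For (b), take $F_i=x_i+G_i/M$. □

### 2.2 Potentials

Scale the costs to integer multiples of $n+2$, and let $C$ be the largest one. For $\pi\in\mathbb R^W$, with $\pi_t=0$, put

$$z_a(\pi)=u_a\,[\pi_v-\pi_w-c_a]\qquad(a=vw\in A).$$

**Lemma 3** *If $e(z(\pi))=0$, then $z(\pi)$ is an equilibrium.*

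*Proof* This is the usual approximate optimality argument [11]. Every residual arc from $v$ to $w$ has cost at least $\pi_v-\pi_w-1$. A residual cycle thus has cost at least $-(n+1)$. This cost is a multiple of $n+2$, so it is non-negative. □

Let $\varepsilon$ be the accuracy required by Lemma 1 for the map $\pi\mapsto e(z(\pi))$ on $[0,n(C+1)]^W$. Choose a rational $\delta>0$ and an integer $K$, both of polynomial size, such that

$$\delta n(C+1)\le\varepsilon/2,\qquad \delta K>b(W)+u(A)+\sum_{a\in B}d_au_a.$$

We now freeze the demands created by $B^>$ and let every node leak slightly. For $y\in Y=\prod_{a\in B^>}[0,u_a]$, define

$$H^y_w(\pi)=e_w(z(\pi))+\sum_{a\in B^>:\,r(a)=w}d_a\bigl(y_a-z_a(\pi)\bigr)-\delta\pi_w.\tag{3}$$

This is the ordinary excess of a flow in an auxiliary digraph $D'$. To obtain $D'$, redirect each $a\in B\setminus B^>$ so that it ends at $r(a)$, and add a *leak arc* $wt$ for each $w\in W$. The supply at $w$ is

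$$\beta_w=b_w+\sum_{a\in B^>:\,r(a)=w}d_ay_a.$$

An arc $a=vw$ of $D'$ carries $\varphi_a(\pi_v,\pi_w)$. Here $\varphi_a(p,p')$ equals $\delta p$ on leak arcs, $u_a[p-c_a]$ on redirected arcs, and $u_a[p-p'-c_a]$ on the others. Each $\varphi_a$ is non-decreasing in its first argument and non-increasing in its second.

**Lemma 4** *For each $y\in Y$, the map $H^y$ has a unique zero $\pi(y)$ in $[0,K]^W$. It is non-decreasing in $y$, and its coordinates are at most $n(C+1)$.*

*Proof* On this box, $H^y_w\ge0$ when $\pi_w=0$, and $H^y_w<0$ when $\pi_w=K$. Hence a Brouwer fixed point of the projection of $\pi+H^y(\pi)$ onto the box is a zero.

Let $\pi,\pi'$ be zeros for $y\le y'$, and suppose that $X=\{w:\pi_w>\pi'_w\}$ is non-empty. Under $\pi$, each arc of $D'$ leaving $X$ carries at least as much as under $\pi'$, and each entering arc at most as much. The leak arcs of $X$ carry strictly more. But the two net outflows are $\beta(X)\le\beta'(X)$, a contradiction. This proves monotonicity and uniqueness.

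If some coordinate exceeds $n(C+1)$, then the sorted potentials, including $\pi_t=0$, have a gap larger than $C+1$. Let $X$ be the set of nodes above the gap. The arcs of $D$ leaving $X$ are saturated and those entering $X$ are empty. By (2), $\sum_{w\in X}H^y_w(\pi)\le-\delta\pi(X)<0$, a contradiction. □

By (3) and Lemmas 1, 3 and 4, we can compute an equilibrium from $\pi(y)$ in polynomial time whenever

$$\sum_{a\in B^>}d_a\,|y_a-z_a(\pi(y))|\le\varepsilon/2.\tag{4}$$

## 3 Calculating an equilibrium

**Theorem 1** *An equilibrium of a safe single-destination instance can be computed deterministically in time $L^{O(\log^2(k+2))}$. In particular, the time is polynomial if all but a bounded number of the multipliers equal 1.*

### 3.1 Unit multipliers

If $k=0$, then (4) holds trivially, so the following proposition settles this case.

**Proposition 1** *Given a rational $y\in Y$, we can compute $\pi(y)$ in polynomial time.*

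We first solve a coarse version of the problem. Suppose that each node has a list of rational *breakpoints* in $[0,K]$, including 0 and $K$. A *cell* assigns to each $w\in W$ two consecutive breakpoints $l_w<h_w$, and we put $l_t=h_t=0$. A flow $z$ in $D'$ *fits* the cell if

$$\varphi_a(l_v,h_w)\le z_a\le\varphi_a(h_v,l_w)\qquad\text{for every arc }a=vw.\tag{5}$$

**Lemma 5** *In polynomial time we can find a cell and a flow that fits it and has zero excess on $W$ for the supplies $\beta$.*

*Proof* Start with the lowest cell and $z=0$. We maintain (5) and non-negative excesses. The *target* of $a=vw$ is $\varphi_a(h_v,h_w)$, which lies between the bounds in (5). An arc is *admissible* forwards if its flow is below its target, and backwards if its flow is above it.

While some node has positive excess, walk from it along admissible arcs until the walk reaches $t$, closes a cycle, or gets stuck. In the first two cases, augment along the path or cycle. Stop when an arc reaches its target or, for a path, when the excess is used up.

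If the walk gets stuck at $w$, move $w$ to its next interval. That interval exists: the leak arc of $w$ carries at least $\delta h_w$, and less than $\delta K$ because the excess is non-negative. Moreover, (5) is preserved. An arc leaving $w$ carries at least its old target, which is its new lower bound. An arc entering $w$ carries at most its old target, which is its new upper bound. The other bounds only become weaker.

The number of moves is at most the total number of breakpoints. Between two moves each arc reaches its target at most once, and each excess is used up at most once overall. All flow values are bounded and are integer combinations of supplies and targets, so they have polynomial size. □

*Proof of Proposition 1* Following [4], we show that the cell either locates the solution in some unknown coordinate or yields a good approximation, and we reweight until the latter happens.

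Write $H=H^y$, and choose $\Lambda$ of polynomial size with $\|H(\pi)-H(\pi')\|_1\le\Lambda\|\pi-\pi'\|_\infty$. Choose $\rho=2^{-j}$, with $j$ polynomially bounded, so that $\Lambda\rho(1+\Lambda/\delta)$ meets the accuracy of Lemma 1 for $H$ on $[0,K]^W$. Let $Z=\rho\mathbb Z\cap[0,K]$.

Each node keeps a weight function on $Z$, initially 1. In each round, choose weighted quantiles as its breakpoints, so that there are at most $2n+1$ of them and at most a $1/(2n)$ fraction of its weight lies strictly between consecutive ones. Apply Lemma 5. For each $w$, double the weights strictly between $l_w$ and $h_w$. The weight functions are stored by their constant pieces, and each gains at most two pieces per round.

Let $g\in Z^W$ be a nearest grid point to $\pi(y)$, so that $\|H(g)\|_1\le\Lambda\rho$. In a round where $l_w<g_w<h_w$ for some $w$, the product of the weights of the points $g_w$ at least doubles. The product of the total weights starts at $|Z|^n$ and grows by a factor of at most $(1+1/(2n))^n<1.65$ per round. Hence among the first $\lceil6n\ln|Z|\rceil+1$ rounds there is one with no such $w$.

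In that round, $W$ is partitioned into $X=\{w:g_w\ge h_w\}$ and $X'=\{w:g_w\le l_w\}$, while $t$ satisfies both inequalities. By (5), the difference $\varphi_a(g_v,g_w)-z_a$ is non-negative on arcs leaving $X$ and non-positive on arcs entering $X$. Since $z$ has zero excess, the absolute values of these differences sum to $-\sum_{w\in X}H_w(g)\le\Lambda\rho$. The same argument with opposite signs applies to $X'$.

Every leak arc leaves $X$ or $X'$. Thus, if $\tilde\pi_w$ denotes the flow on the leak arc of $w$ divided by $\delta$, then $\|\tilde\pi-g\|_\infty\le\Lambda\rho/\delta$. It follows that $\|H(\tilde\pi)\|_1\le\Lambda\rho(1+\Lambda/\delta)$. We test this inequality after each round, and apply Lemma 1 when it holds. □

### 3.2 General multipliers

We use [6, Theorem 1]: for $k\ge2$, a fixed point of a monotone self-map of $\{0,\dots,J\}^k$ can be found deterministically with $(\log J)^{O(\log^2k)}$ evaluations and bit operations. For $k=1$ we use binary search.

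*Proof of Theorem 1* Choose an integer $J\ge4$ of polynomial size with $\sum_{a\in B^>}d_au_a/J\le\varepsilon/2$. For $j\in\{0,\dots,J\}^{B^>}$, put $y_a=u_aj_a/J$ and

$$f_a(j)=\bigl\lfloor J\,[\pi_v(y)-c_a]\bigr\rfloor\qquad(a=vt\in B^>).$$

The map $f$ is monotone by Lemma 4, and Proposition 1 evaluates it in polynomial time. At a fixed point, $|y_a-z_a(\pi(y))|\le u_a/J$ for all $a\in B^>$, so (4) holds. □

### 3.3 Small costs

A variant of the push-relabel method [11] shows that hard instances also need large costs.

**Theorem 2** *If the costs and prices of a safe single-destination instance are integers of value at most $C_0$, then an equilibrium can be computed in time polynomial in $L$ and $C_0$, for arbitrary multipliers $d_a\ge1$.*

*Proof* Multiply the costs by $n+2$, so that $C\le2(n+2)C_0$. Start with $z=0$ and $\pi=0$. We keep $\pi$ integral and $e(z)\ge0$, and we keep the cost of every residual arc $vw$ of $D$ at least $\pi_v-\pi_w-1$. Call the arc admissible if equality holds.

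Walk along admissible arcs from a node of positive excess, continuing from $r(a)$ after each contractual arc $a$. Stop when the walk reaches $t$ by a non-contractual arc, closes a cycle, or gets stuck. Augment as much as possible along the path or cycle, multiplying the amount by $d_a$ after each contractual arc. On a cycle at most one excess changes, and it cannot decrease because $d_a\ge1$. If the walk got stuck, its last node now has positive excess, and we raise its potential by 1. These steps preserve the invariants.

By (2), a node of positive excess has a residual path to $t$ in $D$, so its potential is at most $n(C+1)$. This bounds the number of raises. Augmentations create no admissible arcs, so between two raises at most $|A|$ of them saturate an arc. Each of these creates at most one new node of positive excess. Every other augmentation that is not followed by a raise uses up an excess. The number of steps is therefore polynomial in $L$ and $C$, and each adds $O(L)$ bits to a common denominator.

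At the end $e(z)=0$, and the proof of Lemma 3 shows that $z$ is an equilibrium. □

## 4 Results on hardness

### 4.1 Equivalence with monotone systems

**Theorem 3** *(a) Finding an equilibrium of a safe single-destination instance reduces in polynomial time to solving a monotone system.*

*(b) Given a monotone system of dimension $k$ and a rational $d>1$, we can construct in polynomial time a safe single-destination instance with two players and one normal demand, in which $k$ multipliers equal $d$ and all others equal 1. From any rational equilibrium we can compute a solution of the system in polynomial time.*

For (b) we design a network with quadratic costs. The counting gadget of Disser and Skutella [7], which simplifies a construction of Zadeh [13], then makes the costs linear.

**Lemma 6** *Consider a single-commodity network in which some arcs, called quadratic, have marginal cost $\rho_az+c_a$ at flow $z$, where $\rho_a>0$ and $c_a\ge0$. The other arcs have linear costs. Let $\xi>0$. In time polynomial in the input size and $\log(1/\xi)$, we can replace each quadratic arc by a two-terminal network of the same capacity with non-negative linear costs. For any feasible supplies, every minimum cost flow sends through this network an amount within $\xi$ of the original optimal flow on the arc.*

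*Proof* Let $N_0$ be an arc $s_0t_0$ of capacity 1 and cost 0. Obtain $N_i$ from $N_{i-1}$ by adding four arcs of capacity $2^{i-1}$. The arcs $s_is_{i-1}$ and $t_{i-1}t_i$ have cost 0, while $s_it_{i-1}$ and $s_{i-1}t_i$ have cost $2^{i-1}-\frac12$.

We claim that the minimum cost of sending $y\le2^i$ units through $N_i$ has slope $\lfloor y\rfloor$. If $z$ units pass through $N_{i-1}$, then the two costly arcs carry $y-z$ in total. By induction the slopes of $N_{i-1}$ are at most $2^{i-1}-1$, so it is optimal to give $z$ its largest feasible value, $\min(y,2^i-y)$. For non-integer $y>2^{i-1}$, the slope is then $2^i-1-\lfloor2^i-y\rfloor=\lfloor y\rfloor$. This proves the claim.

To replace $a$, multiply the capacities of $N_i$ by $u_a/2^i$ and its costs by $\rho_au_a/2^i$, and put an arc of cost $c_a$ in series. The total cost function changes by at most $\eta=2^{-i}\sum_a\rho_au_a^2$. By strong convexity, new and old optima satisfy $\rho_a(\tilde z_a-z_a)^2/2\le2\eta$. A polynomially large $i$ suffices. □

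*Proof of Theorem 3* (a) Let $G_w(\pi)=e_w(z(\pi))-\delta\pi_w$. Using $-[x]=[1-x]-1$ for the outgoing arcs, we can write $G_w$ with negative factors applied only to $\pi_w$. Apply Lemma 2(b) on $[0,K]^W$. The signs on the boundary are as in Lemma 4, so every solution $\pi$ is a zero of $G$. Then $\pi=\pi(y)$ for $y_a=z_a(\pi)$, and (4) holds.

(b) *Normal form.* Append the projection onto $Q$ to the circuit. Compute $T>0$ of polynomial size that bounds the absolute value of every gate on $Q$. Represent each gate $g$, including the inputs, by the variable $(g+T)/(2T)$, and equate each input with the corresponding output. This gives equations

$$x_v=\bigl[\operatorname{op}_v(\ell_{v,1}(x),\ell_{v,2}(x))\bigr]\qquad(v=1,\dots,N),\tag{6}$$

where $\operatorname{op}_v\in\{\min,\max\}$ and the $\ell_{v,i}$ are affine with non-negative linear coefficients. An affine equation is written as $x_v=[\max(\ell,0)]$. In a solution of (6) the outputs, and hence the inputs, represent a point of $Q$. The truncations are therefore inactive, and we obtain a solution of the system.

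Each occurrence of $x_v$ in some $\ell_{v',i}$ is a *wire* $j$ from $v$ to $v'$, with coefficient $\alpha_j>0$. Number the gates in topological order. Then all wires go forward except for $k$ *feedback wires*, which have coefficient 1.

Put $\alpha=1+\sum_j\alpha_j$. Choose $\kappa>0$ of polynomial size so that $\kappa\alpha\le\frac12$ and $2\kappa\alpha^2$ meets the accuracy of Lemma 1 for (6) on $[0,1]^N$. Put $\theta_j=\alpha_j\kappa^{v'-v}$ for forward wires and $\theta_j=\kappa$ for feedback wires.

*Links.* A link of capacity $U$ and multiplier $\mu$ leads from a new node $q$ to a node $q'$, using another new node $q''$. Player 1 has a contractual arc $qt$ of capacity $U$ and multiplier $\mu$. Player 2 has a normal arc $qq''$ and a contractual arc $q''t$ of multiplier 1, and player 1 has a normal arc $q''q'$. The last three arcs have capacity $\mu U$, and all costs and prices are 0.

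Thus player 1 disposes for free of the flow reaching $q$, and $\mu$ times this amount returns to her as a supply at $q'$. Player 2 has no arcs outside the links. Each link has the capacity of the arc that feeds it, and multiplier 1 unless stated otherwise.

*Gates.* For each $v$, player 1 has a gadget modelled on diode-resistor logic, with nodes $s_1,s_2,w$. We measure its supplies, capacities and flows in units of $\kappa^v$. Let $h_i$ be the constant term of $\ell_{v,i}$. Let $\theta\le\kappa\alpha$ be the sum of $\theta_j$ over the wires leaving $v$.

- Node $s_i$ has fixed supply 1, and the wires of $\ell_{v,i}$ bring it a further supply $y_i$.
- The arc $s_it$ has marginal cost $z-1+h_i+E$.
- For each outgoing wire $j$, an arc of capacity $\theta_j$ and marginal cost $z/\theta_j+E$ leads from $w$ to a link.
- For a maximum, there are arcs $s_1w,s_2w$ of cost 0. For a minimum, there are arcs $ws_1,ws_2$ of cost 0, and $w$ has fixed supply $\theta$.

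The unspecified capacities are $\alpha+3$. The constant $E$ makes all marginal costs non-negative. Every unit of flow pays it exactly once, so we ignore it below. The link of a forward wire leads to the appropriate input node of gadget $v'$.

*Amplifiers.* The flow of a feedback wire must be multiplied by $\gamma=\kappa^{v'-v-1}>1$. Its link, of capacity $U$, leads to a new node $o$. Put

$$\lambda=\frac{\gamma-1}{\gamma d-1},\qquad \bar S=\frac{U}{1-\lambda d},\qquad\text{so that}\quad\frac{1-\lambda}{1-\lambda d}=\gamma.$$

Two arcs leave $o$. The first has capacity $\lambda\bar S$ and marginal cost $z/\lambda$, and feeds a link of multiplier $d$ back to $o$. The second has capacity $(1-\lambda)\bar S=\gamma U$ and marginal cost $z/(1-\lambda)$, and feeds a link to the input node of gadget $v'$.

*Completing the instance.* Replace the fixed supplies by one normal demand from a new source. The source has an arc of the required capacity to each supplied node, and the demand is the sum of these capacities. Apply Lemma 6, with $\xi$ chosen below.

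The instance is safe. The supply at $o$ is at most $U+d\lambda\bar S=\bar S$. Wire $j$ brings at most $\alpha_j$ in the units of the receiving gadget, so the total supply of a gadget is below $\alpha+3$.

*Decoding an equilibrium.* Fix the supplies of an equilibrium, and define

$$x_v=[\operatorname{op}_v(y_1+h_1,\,y_2+h_2)].$$

Consider the optimum for the quadratic costs with these same supplies, in a gadget with $\theta>0$. The arcs of its outgoing wires carry $\theta_jp$ for a common $p\in[0,1]$. The arcs of cost 0 carry at most $\theta$. Hence $s_it$ carries positive flow, and its marginal cost $m_i$ is within $\theta$ of $y_i+h_i$.

For a maximum, $p<1$ implies $p\ge m_1,m_2$. If $p>0$, then some arc $s_iw$ is used, so $p\le m_i$. For a minimum, $p>0$ implies $p\le m_1,m_2$. If $p<1$, then some arc $ws_i$ is used, so $p\ge m_i$. In both cases $p=[\operatorname{op}_v(m_1,m_2)]$, and so $|p-x_v|\le\kappa\alpha$.

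At an amplifier with total supply $S\le\bar S$, the quadratic optimum is $(\lambda S,(1-\lambda)S)$. The actual flow on the first arc is thus $\lambda S+\xi'$ with $|\xi'|\le\xi$. If the wire brings $y$ to $o$, then $S=y+d(\lambda S+\xi')$. It follows that the second arc carries $\gamma y+(\gamma d-1)\xi'$.

Choose $\xi$ of polynomial size so that its total contribution to the error of each wire $j$ is at most $\kappa\alpha_j$, in the units of the receiving gadget. In those units, wire $j$ delivers $\alpha_jx_v$ up to an error of $2\kappa\alpha\alpha_j$. Hence $x$ satisfies (6) up to $2\kappa\alpha^2$, and Lemma 1 gives an exact solution. □

### 4.2 Quasi-polynomial lower bounds

The notation of this subsection is independent of the earlier ones, apart from $L$, $k$ and $d$.

An instance of Unique End of Potential Line (UEOPL) [10] consists of Boolean circuits $S,P:\{0,1\}^\lambda\to\{0,1\}^\lambda$ and $\Phi:\{0,1\}^\lambda\to\{0,\dots,2^n-1\}$, with $P(0)=0\ne S(0)$ and $\Phi(0)=0$. Call $v$ *final* if $P(S(v))\ne v$, or if $S(v)\ne v$ and $\Phi(S(v))\le\Phi(v)$. A solution is one of the following:

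- a final vertex;
- a vertex $v\ne0$ with $S(P(v))\ne v$;
- distinct $v,v'$, neither fixed by $S$, with $\Phi(v)=\Phi(v')$ or $\Phi(v)<\Phi(v')<\Phi(S(v))$.

We denote the size of the instance by $N$.

**Theorem 4** *Fix a rational $d>1$. Given a UEOPL instance and positive integers $m,h$ with $m^h\ge2^n$, we can construct in time $\mathrm{poly}(N,m,2^h)$ a safe single-destination instance with two players and one normal demand. Fewer than $4^h$ of its multipliers equal $d$, and the others equal 1. Every rational equilibrium yields a UEOPL solution in polynomial time.*

The search over sequences of $m$ checkpoints in the proof is due to [1]. The use of mirrored copies and of two neighbouring subproblems comes from [5]. What we have to add is an implementation with monotone gates only.

*Proof* By Theorem 3, it suffices to construct a suitable monotone system of dimension less than $4^h$.

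Call a pair $(\tau,v)$ *valid* if $v$ is final or $\Phi(v)\le\tau<\Phi(S(v))$. Let $\operatorname{next}(\tau,v)$ be $v$ if $(\tau+1,v)$ is valid, and $S(v)$ otherwise. The definitions give three facts.

1. The pair $(0,0)$ is valid.
2. If $(\tau,v)$ is valid, then so is $(\tau+1,\operatorname{next}(\tau,v))$.
3. A valid pair with $\tau\ge2^n$, or two distinct valid pairs with the same $\tau$, yield a solution.

*Registers.* The variables, called *registers*, form a complete 4-ary tree whose root has height $h$ and whose leaves have height 1. The children of a register are indexed by a parity $b\in\{0,1\}$ and a sign $\sigma\in\{+1,-1\}$. The root has sign $+1$. A register ranges over $[0,2^\ell-1]$, where $\ell=m\lambda$ at the root and $\ell$ increases by $m\lambda-1$ from parent to child. The integers in its range are its *addresses*.

Identify vertices with digits in base $R=2^\lambda$. According to the sign of the register, write an address as

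$$\nu=qR^m+\langle v_1\dots v_m\rangle\qquad\text{or}\qquad\nu=qR^m+R^m-1-\langle v_1\dots v_m\rangle,$$

where $v_1$ is the most significant digit. At a register of parity $b$, this address *points at* the address $p(\nu)=2q+b$ of the parent.

Each address has a valid *starting pair* $(\tau_0,v_0)$, defined from the root downwards. At height $j$, put $\tau_i=\tau_0+im^{j-1}$. The address is *correct* if $(\tau_i,v_i)$ is valid for all $i=1,\dots,m$. Let $i(\nu)$ be the first index where this fails, or $m$ if there is none. At the root the starting pair is $(0,0)$. Elsewhere it is the pair $(\tau_{i-1},v_{i-1})$ of $p(\nu)$, where $i=i(p(\nu))$. Thus $\tau_m$ of the child equals $\tau_i$ of the parent. All these data are computable from $\nu$ in polynomial time.

*Equations.* Consider a register with value $x$ and sign $\sigma$, and one of its addresses $\nu$, with $i=i(\nu)$. Define

$$\Delta_\nu=\begin{cases}\nu-x&\text{if $\nu$ is correct,}\\ \sigma\bigl(\operatorname{next}(\tau_{i-1},v_{i-1})-v_i\bigr)&\text{if $\nu$ is incorrect, at a leaf,}\\ \sigma\bigl(\psi(x^+)-v_i\bigr)+M\bigl(x^++x^--(2\lfloor\nu/2\rfloor+1)R^m+1\bigr)&\text{otherwise.}\end{cases}$$

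Here $x^+,x^-$ are the values of the two children whose parity is that of $\nu$. The linear circuit $\psi$ maps each address of the positive child to its last digit; it is obtained by the bit extraction described below. We choose $M$ by Lemma 2(a), so that $Mx^++\sigma\psi(x^+)$ has a monotone circuit. The term multiplied by $M$ vanishes when both children hold addresses that point at $\nu$ and have the same digits $v_1,\dots,v_m$.

At the root put $D_\nu=\Delta_\nu$. Elsewhere, let $x'$ be the value of the parent, and let $D_\nu$ be $\Delta_\nu$ truncated to the interval with endpoints $x'-p(\nu)\pm1$. Finally, put

$$\eta_\nu=\max\bigl(0,\tfrac23-|x-\nu|\bigr),\qquad G=\sum_\nu\min\bigl(\max(D_\nu,-\eta_\nu),\eta_\nu\bigr).$$

Call $\nu$ *active* if $\eta_\nu>0$. There is always an active address, and at most one of each parity.

We check that $G$ has a small circuit with negative factors only on gates depending on $x$ alone. We compute one summand for each parity $b$.

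- The width $\eta_\nu$ is determined by the distance of $y=x+b$ from $2\mathbb Z$. To get this distance, apply $y\mapsto|y-2^j|$ for $j=\ell-1,\dots,1$ and take $\min(y,2-y)$.
- If an address of parity $b$ is active, then $y=(x-b+1)/2$ has integer part $\lfloor\nu/2\rfloor$ and fractional part in $[\frac16,\frac56]$. Its bits are extracted from the top: bit $j$ is $[6(y-2^j)]$, and we subtract $2^j$ times this bit from $y$. If no such address is active, the summand is zero whatever this produces.
- Boolean computations on these bits use $\min$, $\max$ and subtraction from 1.
- To select a case of $\Delta_\nu$, truncate each expression to the interval from $-\chi$ to $\chi$, where $\chi$ is the indicator of its case, and add the results. This truncates $\Delta_\nu$ at $\pm1$, which is harmless because only its sign will be used.

The parent and the children enter only through monotone gates. Lemma 2(b) therefore gives a monotone system of dimension $(4^h-1)/3$ and size $\mathrm{poly}(N,m,2^h)$.

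*Decoding a solution.* Fix a solution. Collect all valid pairs $(\tau_i,v_i)$ of all active addresses. For each active leaf address, also collect the valid pair $(\tau_i,\operatorname{next}(\tau_{i-1},v_{i-1}))$ with $i=i(\nu)$. If two distinct collected pairs have the same $\tau$, we are done by fact 3. Otherwise choose a function $\omega$ from the non-negative integers to vertices such that every collected pair has the form $(\tau,\omega(\tau))$.

**Claim** *Consider the root, or a register of parity $b$ whose parent has an active address $p$ of parity $b$. Let $\nu^*$ be its address that has digits $v_i=\omega(\tau_i)$ and, in the latter case, points at $p$. Then $x=\nu^*$, and $\nu^*$ is correct.*

We use induction on the height. We show that $D_\nu$ has the sign of $\nu^*-x$ for every active $\nu$. When $\nu\ne\nu^*$, this is also the sign of $\nu^*-\nu$.

If $p(\nu)\ne p$, then $|x'-p(\nu)|>1$. Hence $D_\nu$ has the sign of $p-p(\nu)$, which is that of $\nu^*-\nu$. In the remaining cases $D_\nu$ has the sign of $\Delta_\nu$.

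If $\nu$ is correct, then all its pairs were collected. Thus $\nu=\nu^*$ and $\Delta_\nu=\nu^*-x$.

If $\nu$ is incorrect, then its digits before position $i=i(\nu)$ agree with those of $\nu^*$. Moreover, $(\tau_i,\omega(\tau_i))$ is valid and

$$\Delta_\nu=\sigma\bigl(\omega(\tau_i)-v_i\bigr).$$

At a leaf, both statements follow from the choice of collected pairs. Elsewhere they follow from the induction hypothesis for the two children of the parity of $\nu$. Since $(\tau_i,v_i)$ is invalid, position $i$ is the first where $\nu$ and $\nu^*$ differ. Hence $\nu\ne\nu^*$, and $\Delta_\nu$ has the sign of $\nu^*-\nu$.

Consequently $G$ has the sign of $\nu^*-x$. As $\nu^*$ lies in the range of the register, Lemma 2(b) forces $x=\nu^*$. Then $\nu^*$ is active, and the last case shows that it cannot be incorrect. This proves the claim.

At the root, the claim gives a valid pair $(m^h,v_m)$, and fact 3 finishes the proof. □

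**Corollary 1** *Fix a rational $d>1$. Consider safe single-destination instances with two players, one normal demand and multipliers in $\{1,d\}$.*

*(a) If their equilibria can be found in polynomial time, then UEOPL can be solved in time $\mathrm{poly}(N)\,2^{O(\sqrt n)}$.*

*(b) If their equilibria can be found in time $L^{o(\log L)}$, or in time $g(k)L^{O(1)}$ for a computable function $g$, then for every constant $c$ the UEOPL instances with $N\le n^c$ can be solved in time $2^{o(n)}$.*

*Proof* Taking $h=\lceil\sqrt n\rceil$ and $m=2^h$ gives $L\le\mathrm{poly}(N)\,2^{O(\sqrt n)}$. This proves (a) and the first part of (b). For the second part we may assume that $g$ is increasing. Let $h\le\log n$ tend to infinity so slowly that $g(4^h)\le n$, and take $m=2^{\lceil n/h\rceil}$. □

*Remark.* The cryptographic lower bounds of [1] pass through UEOPL with the same parameters, so they apply here too. By [1, Section 3], the conclusion of (a) contradicts polynomial hardness of learning with errors together with iterated squaring. The conclusion of (b) contradicts hardness of repeated squaring together with a strong Fiat–Shamir assumption.

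*Remark.* In terms of the input size, a gap remains between the exponent $\log L$ of Corollary 1 and the exponent $\log^2L$ of Theorem 1. It is the gap left by [1] and [6] for Tarski fixed points, and any faster algorithm for that problem improves Theorem 1. We do not know whether the general Tarski problem reduces to single-destination MMFP in polynomial time.
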